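\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Short Proofs and a Correction for Rate-Preserving Projected Algorithms With Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the theorem of Li, Zhou, Shen, and Nagahara that a Lur'e-type first-order algorithm of any relative degree keeps its certified linear rate under projection in the Lyapunov norm. A two-state example shows that the theorem is false as printed. We prove two corrected forms, neither of which needs a canonical structure. The first keeps the algorithm and assumes the contraction property on which the original argument relies. The second keeps the hypothesis and the rate, and changes the way the projection enters the algorithm.
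\end{abstract}

\section{Introduction}
Integral quadratic constraints (IQCs) certify the linear rate of a first-order method by a linear matrix inequality (LMI) \cite{LRP}. They also permit the synthesis of methods that tolerate delayed gradients \cite{SE}. Lessard, Recht, and Packard \cite{LRP} conjectured that convergent methods of this type have proximal variants with the same rate.

Several results support the conjecture. The best rate certified by the circle criterion survives the addition of a proximable term \cite{WCJG}. Certain optimized smooth methods have composite extensions \cite{BA}, and so does the triple momentum method \cite{UTDT}. For a general algorithm of relative degree one, Li, Lestas, and Nagahara \cite{LLN} project the state in the norm of the Lyapunov matrix. Li, Zhou, Shen, and Nagahara \cite{LZSN} carry this over to arbitrary relative degree. Their main result \cite[Thm.~4]{LZSN} asserts that the projected iteration reaches the constrained optimum at the certified rate. Its proof passes through a canonical realization, a pseudoinverse identity, and a sign condition on the leading Markov parameter.

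That assertion cannot be proved as printed. The lifted state stores past points and their gradients, and the IQC holds only while these pairs lie on the graph of the gradient. The projection moves them off the graph, and the iteration can then diverge. Either the hypothesis or the algorithm has to change. We treat both options.
\begin{enumerate}
\item For the iteration of \cite{LZSN}, we obtain optimality from one scalar test function. This proves \cite[Thm.~3]{LZSN} as stated, and it proves \cite[Thm.~4]{LZSN} whenever the unprojected step is a contraction (Theorem~\ref{thm:source}).
\item Under the IQC hypothesis alone, for every relative degree and lifting length, we construct a projected algorithm with exactly the certified rate (Theorems~\ref{thm:normal} and~\ref{thm:main}). It keeps the original parameters and delay, and takes one gradient and one Euclidean projection per step.
\item We give counterexamples to the printed theorem and to its explicit implementation.
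\end{enumerate}
The second item has one limitation. Its output is always feasible, but for a nonsymmetric multiplier it may evaluate gradients outside the constraint set, as the method of \cite{UTDT} may.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:unc} treats the unconstrained algorithm, and Section~\ref{sec:proj} the projected ones. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Signals take values in $\mathbb R^d$. As in \cite{LZSN}, system and Lyapunov matrices have the form $(\cdot)\otimes I_d$, and we omit the factor $I_d$. A hypothesis made in dimension $d$ also holds in dimension one, by taking $d$ copies of a scalar problem. For symmetric $H$ we write $H(w)=w^\top Hw$. The all-ones vector is $\mathbf 1$, and $\mathbf e_i$ is a standard basis vector. The Hilbert space $\ell^2_\rho$ consists of the sequences with $\sum_k\rho^{-2k}\|w_k\|^2<\infty$.

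\subsection{Convex analysis}
Let $S(m,L)$, $0<m\le L$, be the class of $m$-strongly convex functions with $L$-Lipschitz gradient. We consider
\begin{equation}\label{eq:prob}
\underset{y\in\Omega}{\text{minimize}}\ f(y),\qquad f\in S(m,L),
\end{equation}
with $\Omega\subseteq\mathbb R^d$ nonempty, closed, and convex. The solution $y_*$ is characterized by $-u_*\in N_\Omega(y_*)$, where $u_*=\nabla f(y_*)$ and $N_\Omega$ is the normal cone.

The operator $N_\Omega$ is monotone, and $v=\Pi_\Omega(\bar v)$ if and only if $\bar v-v\in N_\Omega(v)$. Likewise, the projection onto a closed convex set $\mathcal D$ in the norm of $\mathbf P\succ0$ satisfies, for $x\in\mathcal D$,
\begin{equation}\label{eq:vi}
x=\Pi^{\mathbf P}_{\mathcal D}(x+h)\iff h^\top\mathbf P(x'-x)\le0\ \ \forall x'\in\mathcal D.
\end{equation}
Each projection is nonexpansive in its own norm \cite{BC}.

Put $\lambda=(L+m)/2$ and $\delta=(L-m)/2$. Since
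\[
(u-my)^\top(Ly-u)=\delta^2\|y\|^2-\|u-\lambda y\|^2,
\]
a map $\phi$ is slope-restricted in $[m,L]$ exactly when $\phi-\lambda I$ is $\delta$-Lipschitz. This holds for $\phi=\nabla f$ \cite{LRP}.

\section{Unconstrained First-Order Algorithms}\label{sec:unc}
\subsection{Lur'e Form}
The unconstrained algorithm is
\begin{equation}\label{eq:lti}
\xi_{k+1}=A\xi_k+Bu_k,\qquad y_k=C\xi_k,
\end{equation}
in feedback with $u_k=\nabla f(y_k)$, where $A$ has the eigenvalue one. Let $r\ge1$ be the relative degree and $g=CA^{r-1}B$. Then $y_{k+i}=CA^i\xi_k$ for $0\le i<r$, and $y_{k+r}=CA^r\xi_k+gu_k$.

Fix a lifting length $\ell\ge0$. For any two signals $y,u$, define the \emph{window}, the \emph{record}, and the \emph{move} by
\begin{align*}
z_k&=(y_k,\dots,y_{k-\ell},\,u_k,\dots,u_{k-\ell}),\\
\theta_k&=(y_{k+r-1},\dots,y_{k-\ell},\,u_{k-1},\dots,u_{k-\ell}),\\
w_k&=(y_{k+r},\,u_k).
\end{align*}
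Both $z_k$ and $\theta_{k+1}$ are linear in $(\theta_k,w_k)$. When the signals come from \eqref{eq:lti}, the lifted state
\[
x_k=(\xi_k,\,y_{k-1},\dots,y_{k-\ell},\,u_{k-1},\dots,u_{k-\ell})
\]
satisfies
\[
x_{k+1}=\mathbf Ax_k+\mathbf Bu_k,\quad y_k=C_0x_k,\quad\theta_k=\Theta x_k
\]
for constant matrices $\mathbf A,\mathbf B,C_0,\Theta$.

\subsection{IQC Assumption}
For $Q\in\mathbb R^{(\ell+1)\times(\ell+1)}$, set
\begin{gather*}
\sigma(z_k)=2\sum_{i,j=0}^\ell Q_{ij}\,q_i^\top p_j,\\
p_i=Ly_{k-i}-u_{k-i},\qquad q_i=u_{k-i}-my_{k-i}.
\end{gather*}
A window or record is \emph{consistent} if all pairs $(y_j,u_j)$ in it lie on the graph of $\nabla\varphi$ for one $\varphi\in S(m,L)$ with $\nabla\varphi(0)=0$. Pairs on the graph of $\nabla f$ become consistent when a fixed pair on that graph is subtracted.

\begin{assumption}\label{as}
There are $\rho\in(0,1)$, $Q$, and $V(x)=x^\top\mathbf Px$ with $\mathbf P\succ0$ such that $\sigma\ge0$ on consistent windows, and
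\begin{equation}\label{eq:lmi}
V(\mathbf Ax+\mathbf Bu)-\rho^2V(x)+\sigma(z)\le0
\end{equation}
for all $(x,u)$, where $z$ is the window of $(x,u)$.
\end{assumption}

These two conditions are the pointwise constraint (18) and the LMI (20) of \cite{LZSN}, whose $Q+T_\rho\tilde QT_\rho$ is our $Q$. The pointwise constraint is treated there as automatic. We list it because $T_\rho\tilde QT_\rho$ can have a negative row sum, in which case the constraint can fail by the next lemma. The second part of the lemma is classical \cite{W,KS}; see \cite{VL} for its use with lifting.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] There is a vector $E$ with $\mathbf AE=E$ and $C_0E=1$. Moreover, $\mu:=\mathbf 1^\top Q\mathbf 1>0$.
\item[(b)] If $m<L$, then $Q\mathbf 1\ge0$, $Q^\top\mathbf 1\ge0$, and $Q_{ij}\le0$ for $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
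(a) A nonzero fixed vector of $A$, together with its constant history, is a fixed vector $E$ of $\mathbf A$. At $(E,0)$, \eqref{eq:lmi} reads $(1-\rho^2)V(E)\le2mL\mu(C_0E)^2$. So $\mu>0$ and $C_0E\ne0$, and we rescale $E$.

(b) Take scalar points $(p_i,q_i)$ that form a monotone set together with the origin. The corresponding pairs $(y,u)$ have chord slopes in $[m,L]$, so piecewise linear interpolation shows that they are consistent. Now apply $q^\top Qp\ge0$ to $(p,q)=(\mathbf 1,\mathbf e_i)$, $(\mathbf e_j,\mathbf 1)$, and $(-\mathbf e_j,\mathbf e_i)$.
\end{proof}

For symmetric $Q$ we have the identity
\begin{equation}\label{eq:lap}
\tfrac12\sigma=\sum_i(Q\mathbf 1)_i\,q_i^\top p_i-\sum_{i<j}Q_{ij}(q_i-q_j)^\top(p_i-p_j).
\end{equation}
Applying it to the symmetric part of a general $Q$ gives, when $m<L$,
\begin{equation}\label{eq:coer}
t^\top Qt\ge\sum_i\omega_it_i^2,\quad\text{with }\omega_i\ge0,\ \sum_i\omega_i=\mu.
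\end{equation}

\subsection{Completing the Square}
The next lemma is needed only for Theorem~\ref{thm:main}. It adapts Seiler's description of the $J$-spectral factorization by the value of a quadratic game \cite{S}; see \cite{HLS} for discrete time.

\begin{lemma}\label{lem:square}
Let Assumption~\ref{as} hold with $m<L$. There are a quadratic form $U$, a matrix $K$, and a symmetric $H\in\mathbb R^{2\times2}$ such that, for all signals,
\begin{equation}\label{eq:square}
\sigma(z_k)+U(\theta_{k+1})-\rho^2U(\theta_k)=H(w_k-K\theta_k).
\end{equation}
Furthermore:
\begin{enumerate}
\item[(a)] the map $\theta_k\mapsto\theta_{k+1}$ under $w_k=K\theta_k$ has spectral radius less than $\rho$;
\item[(b)] $U(\theta)\ge0$ if $\theta$ is consistent;
\item[(c)] $U(\theta)\le0$ if all $y$-entries of $\theta$ vanish;
\item[(d)] $U(\Theta x)\le V(x)$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
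For an initial record $\theta$ and moves $w\in\ell^2_\rho$, let
\[
J=\sum_{k\ge0}\rho^{-2k-2}\sigma(z_k).
\]
Use $y=(y_k)_{k\ge r}$ and $e=(u_k-\lambda y_k)_{k\ge0}$ as free variables, so that $p=\delta y-e$ and $q=\delta y+e$. By \eqref{eq:coer}, $J$ is strongly convex in $y$ and strongly concave in $e$. The bounded affine map $(\nabla_yJ,-\nabla_eJ)$ is therefore strongly monotone. By the Lax--Milgram theorem, $J$ has exactly one stationary point $(y^\circ,e^\circ)$, and it is linear in $\theta$. Let $U(\theta)$ be its value and $K\theta$ its first move. Both act coordinatewise in $\mathbb R^d$, and
\begin{equation}\label{eq:saddle}
J(y^\circ,e)\le U(\theta)\le J(y,e^\circ)\quad\text{for all }y,e\in\ell^2_\rho.
\end{equation}

The tail of a stationary sequence is stationary for the record $\theta_1$. Hence the stationary sequence obeys $w_k=K\theta_k$ for all $k$. It lies in $\ell^2_\rho$ for every $\theta$, which proves (a). Next, follow an arbitrary move $w_0$ by the stationary sequence of $\theta_1$. Then $\rho^2J=\sigma(z_0)+U(\theta_1)$. This quadratic function of $w_0$ is stationary at $K\theta$, with value $\rho^2U(\theta)$. Calling its quadratic part $H$ gives \eqref{eq:square}.

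For (b), use the left inequality in \eqref{eq:saddle} with $u_k=\nabla\varphi(y_k)$. This is admissible because $\|e_k\|\le\delta\|y_k\|$, and every term of $J$ is nonnegative.

For (c), use the right inequality with $y=0$. Then $p=-q$, and every term is nonpositive by \eqref{eq:coer}.

For (d), let $y$ be the output of \eqref{eq:lti} from $x$ under $u_k=\lambda y_k+e_k^\circ$. By \eqref{eq:lmi}, all partial sums of $J$ are at most $V(x)$, so it suffices to check that $y\in\ell^2_\rho$. The same bound with $e=0$ and zero history, combined with \eqref{eq:coer}, shows that $(C(A+\lambda BC)^k\xi)_k\in\ell^2_\rho$ for every $\xi$. Thus the observable modes of $A+\lambda BC$ have modulus less than $\rho$, and $e^\circ\in\ell^2_\rho$ yields $y\in\ell^2_\rho$.
\end{proof}

\section{Projected Algorithms and Analysis}\label{sec:proj}
Assumption~\ref{as} is in force throughout this section.

\subsection{Projection in the Lyapunov Norm}
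The iteration \cite[(22)--(23)]{LZSN} is
\begin{equation}\label{eq:src}
x_{k+1}=\Pi^{\mathbf P}_{\mathcal D}(T_fx_k),\quad T_fx=\mathbf Ax+\mathbf B\nabla f(C_0x).
\end{equation}
Written without canonical coordinates, its constraint set is $\mathcal D=\{x\in\mathcal V:C_0x\in\Omega\}$, where
\[
\mathcal V=\{x:C\xi=CA\xi=\dots=CA^{r-1}\xi\}.
\]
We use only that $\mathcal V$ is a subspace containing $E$. The idea of deducing a sign from uniqueness comes from \cite{LZSN}.

\begin{theorem}\label{thm:source}
(a) If \eqref{eq:src} has a unique fixed point $x_*$ for every $f$ and $\Omega$, then $C_0x_*$ solves \eqref{eq:prob}.

(b) Suppose that every $T_f$ is $\rho$-Lipschitz in $\|\cdot\|_{\mathbf P}$, which is automatic if $\ell=0$. Then (a) applies, and $\|x_k-x_*\|_{\mathbf P}\le\rho^k\|x_0-x_*\|_{\mathbf P}$.
\end{theorem}
\begin{proof}
(a) Take the scalar function $f_0(y)=my^2/2+y$. Let $F$ be the fixed point for $\Omega=\{0\}$, and put $h=\mathbf AF+\mathbf B-F$. By \eqref{eq:vi}, $h^\top\mathbf P$ vanishes on $\mathcal V\cap\ker C_0$. Hence
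\[
h^\top\mathbf Px=-\gamma\,C_0x\quad(x\in\mathcal V)
\]
for some $\gamma\in\mathbb R$. If $\gamma\le0$, then \eqref{eq:vi} makes $F$ a fixed point for $\Omega=(-\infty,0]$ as well. So is $-E/m\ne F$, contradicting uniqueness. Thus $\gamma>0$.

For general $f$ and $\Omega$, put $x=Ey_*+Fu_*\in\mathcal D$. Then $C_0x=y_*$ and $T_fx=x+hu_*$. For every $x'\in\mathcal D$,
\[
(hu_*)^\top\mathbf P(x'-x)=-\gamma\,u_*^\top(C_0x'-y_*)\le0.
\]
By \eqref{eq:vi}, $x$ is the fixed point.

(b) Apply Banach's theorem to $\Pi^{\mathbf P}_{\mathcal D}\circ T_f$. If $\ell=0$, the difference of the windows at any two states is consistent, so \eqref{eq:lmi} gives the Lipschitz bound.
\end{proof}

\subsection{Projection at the Oracle}
For $\ell\ge1$, the extra hypothesis in (b) cannot be dropped (Section~\ref{sec:ex1}). We therefore leave the linear system untouched and place the projection between it and the gradient. For symmetric $Q$, Robinson's normal map \cite{R} suffices:
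\[
\Phi(y)=\nabla f(\Pi_\Omega y)+\lambda(y-\Pi_\Omega y).
\]
A map of this kind also removes constraints in the online setting of \cite{LHJT}.

\begin{theorem}\label{thm:normal}
Suppose that $Q=Q^\top$, or $m=L$, or $d=1$. Run \eqref{eq:lti} with $u_k=\Phi(y_k)$. Then the feasible query points satisfy $\|\Pi_\Omega y_k-y_*\|=O(\rho^k)$.
\end{theorem}
\begin{proof}
The map $\Phi-\lambda I=(\nabla f-\lambda I)\circ\Pi_\Omega$ is $\delta$-Lipschitz, so $\Phi$ is slope-restricted in $[m,L]$. The point $\bar y=y_*-u_*/\lambda$ satisfies $\Pi_\Omega\bar y=y_*$ and $\Phi(\bar y)=0$.

Consider windows on the graph of $\Phi$, centered at $(\bar y,0)$. If $m=L$ or $d=1$, then $\Phi$ is the gradient of a function in $S(m,L)$, so $\sigma\ge0$ on them. Otherwise the same follows from \eqref{eq:lap} and Lemma~\ref{lem:basic}(b). Now \eqref{eq:lmi} gives $V(x_{k+1}-E\bar y)\le\rho^2V(x_k-E\bar y)$ for $k\ge\ell$.
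\end{proof}

For general $Q$ we may thus assume $m<L$ and use Lemma~\ref{lem:square}. Define $\alpha,\beta\in\mathbb R^2$ by requiring $w-K\theta=\alpha y+\beta u$ for constant signals $(y,u)$. Put
\[
\nu=(g,1),\qquad c=\beta^\top H\alpha,\qquad\tau=-\beta_2\,\beta^\top H\nu/c.
\]

\begin{lemma}\label{lem:sign}
$H(\beta)\le-2\mu$, $c>0$, and $\tau>0$.
\end{lemma}
\begin{proof}
We evaluate \eqref{eq:square} at five pairs of a record and a move.
\begin{itemize}
\item The constant signal $(0,1)$ has $\sigma=-2\mu$. Lemma~\ref{lem:square}(c) gives $H(\beta)\le-2\mu$.
\item The constant signal $(1,\lambda)$ is consistent, and so is the zero record followed by any move $(t,0)$. Lemma~\ref{lem:square}(b) gives $H(\alpha+\lambda\beta)\ge0$ and $H((t,0))\ge0$.
\item At $(x,u)=(E,0)$ and $(x,u)=(0,1)$, Lemma~\ref{lem:square}(d) and \eqref{eq:lmi} give $H(\alpha)\le0$ and $H(\nu)\le0$.
\end{itemize}
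The second entry of $\beta-\beta_2\nu$ is zero. Expanding, we obtain
\[
0\le H(\alpha+\lambda\beta)<2\lambda c,\qquad0\le H(\beta-\beta_2\nu)<2c\tau,
\]
which proves the claim.
\end{proof}

From now on, hats mark the signals of the linear system, whose lifted state is $x_k$. Thus $\hat\theta_k=\Theta x_k$ and $\hat w_k=(CA^r\xi_k+g\hat u_k,\hat u_k)$. Signals without hats belong to the oracle, so $u_k=\nabla f(y_k)$. Write
\[
\hat\varepsilon_k=\hat w_k-K\hat\theta_k,\qquad\varepsilon_k=w_k-K\theta_k.
\]
The projected algorithm has state $(x_k,\theta_k)$ and output $v_k\in\Omega$. It couples the two sides by
\begin{equation}\label{eq:couple}
\hat\varepsilon_k=\varepsilon_k+\beta s_k,\quad cv_k=\beta^\top H\hat\varepsilon_k,\quad s_k\in N_\Omega(v_k).
\end{equation}

These relations determine each step uniquely. Let $D_k=\hat\theta_k-\theta_k$, and let $K_1,K_2$ be the rows of $K$. The current state determines
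\begin{align*}
\bar u_k&=\nabla f(y_k)+K_2D_k,\\
\bar v_k&=c^{-1}\beta^\top H\big[(CA^r\xi_k+g\bar u_k,\ \bar u_k)-K\hat\theta_k\big].
\end{align*}
The first relation in \eqref{eq:couple} says $\hat w_k-w_k=KD_k+\beta s_k$, and in particular $\hat u_k=\bar u_k+\beta_2s_k$. The second then becomes $v_k=\bar v_k-\tau s_k$. Since $\tau>0$, \eqref{eq:couple} is equivalent to the explicit update
\begin{subequations}\label{eq:alg}
\begin{align}
v_k&=\Pi_\Omega(\bar v_k),\qquad s_k=(\bar v_k-v_k)/\tau,\\
\hat u_k&=\bar u_k+\beta_2s_k,\qquad x_{k+1}=\mathbf Ax_k+\mathbf B\hat u_k,\\
y_{k+r}&=CA^r\xi_k+g\hat u_k-K_1D_k-\beta_1s_k.
\end{align}
\end{subequations}
The gradient at $y_k$ affects no query before $y_{k+r}$, so the delay is respected. If $\Omega=\mathbb R^d$ and $D_0=0$, then $s_k$ and $D_k$ vanish for all $k$, and \eqref{eq:alg} is the original algorithm.

\subsection{Optimality and Rate Preservation}
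\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold with $m<L$ and any $r\ge1$, $\ell\ge0$. Let $x_*=Ey_*$, and let $\theta_*$ be the constant record of $(y_*,u_*)$. Then $(x_*,\theta_*)$ is a fixed point of \eqref{eq:alg} with output $y_*$. From every initial state, $R_k=\|x_k-x_*\|+\|\theta_k-\theta_*\|$ satisfies
\[
R_k+\|v_k-y_*\|\le\kappa\rho^kR_0,
\]
where $\kappa$ does not depend on $f$, $\Omega$, or the initial state.
\end{theorem}
\begin{proof}
At $(x_*,\theta_*)$, the values $\hat u=0$, $y_{k+r}=v=y_*$, and $s=-u_*$ give $\hat\varepsilon=\alpha y_*$ and $\varepsilon=\alpha y_*+\beta u_*$. They satisfy \eqref{eq:couple}, so this state is a fixed point.

Let $\Delta$ denote deviation from these values, and set
\[
W_k=V(\Delta x_k)-U(\Delta\hat\theta_k)+U(\Delta\theta_k).
\]
The oracle's stored pairs are never altered, so $\Delta\theta_k$ and $\Delta z_k$ are consistent for $k\ge\ell$. For such $k$, Lemma~\ref{lem:square}(b),(d) give $W_k\ge0$. Apply \eqref{eq:lmi} to the first term of $W_k$ and \eqref{eq:square} to the other two. The terms $\sigma(\Delta\hat z_k)$ cancel, leaving
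\begin{align*}
W_{k+1}-\rho^2W_k&\le H(\Delta\varepsilon_k)-H(\Delta\hat\varepsilon_k)-\sigma(\Delta z_k)\\
&\le-2c\,\Delta s_k^\top\Delta v_k+H(\beta)\|\Delta s_k\|^2\\
&\le-2\mu\|\Delta s_k\|^2.
\end{align*}
The second line uses \eqref{eq:couple} and $\sigma(\Delta z_k)\ge0$. The third uses Lemma~\ref{lem:sign} and the monotonicity of $N_\Omega$.

All quantities in \eqref{eq:alg} are Lipschitz functions of the state, uniformly in $f$ and $\Omega$. The first $\ell$ steps therefore cost only a constant factor. With $b_k=\rho^kR_0$, it follows that $W_k=O(b_k^2)$ and $\Delta s_k=O(b_k)$.

The record $\Delta D_k$ is driven by the moves $K\Delta D_k+\beta\Delta s_k$, so Lemma~\ref{lem:square}(a) gives $\Delta D_k=O(b_k)$. Finally,
\begin{align*}
V(\Delta x_k)&=W_k+U(\Theta\Delta x_k)-U(\Theta\Delta x_k-\Delta D_k)\\
&\le O(b_k^2)+O(b_k)\|\Delta x_k\|.
\end{align*}
Since $\mathbf P\succ0$, we get $\Delta x_k=O(b_k)$. The same bound follows for $\Delta\theta_k=\Theta\Delta x_k-\Delta D_k$ and for $\Delta v_k$.
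\end{proof}

Theorems~\ref{thm:normal} and~\ref{thm:main} together cover every algorithm that satisfies Assumption~\ref{as}.

\section{Examples}\label{sec:ex}
In both examples $d=1$, $\lambda=1$, and $e=u-y$.

\subsection{Failure of the Printed Theorem}\label{sec:ex1}
Take $m=19/20$, $L=21/20$, and
\[
y_{k+1}=y_k+\eta_k-u_k,\qquad\eta_{k+1}=0.
\]
This system is in the canonical form of \cite{LZSN}, with $r=1$ and $g=-1$. Let $\ell=1$ and $Q=100I_2$, which is the multiplier of \cite{LZSN} with $\tilde Q=0$. It is valid by slope restriction. Write $y_-,e_-$ for the stored values. Then
\[
\sigma=\tfrac12(y^2+y_-^2)-200(e^2+e_-^2).
\]
Choose the positive definite form
\[
V=4y^2+(y-e_-)^2+40(\eta+2e_-)^2+y_-^2.
\]
Let $V^+$ be its value after one unprojected step. The inequalities $a^2/2-b^2\le(a+b)^2\le2a^2+2b^2$ give
\begin{align*}
V&\ge4y^2+20\eta^2-160e_-^2+y_-^2,\\
V^+&=4(\eta-e)^2+(\eta-2e)^2+160e^2+y^2\\
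&\le10\eta^2+176e^2+y^2.
\end{align*}
Hence $V^+-\frac12V+\sigma\le-\frac12y^2-24e^2-120e_-^2\le0$, and Assumption~\ref{as} holds with $\rho^2=1/2$.

Among displacements that change $y$ by $t$, the minimizer of $V$ is $(y,\eta,y_-,e_-)=(t,-2t,0,t)$. With $\bar y_k=y_k+\eta_k-f'(y_k)$, iteration \eqref{eq:src} therefore reads
\[
y_{k+1}=\Pi_\Omega(\bar y_k),\qquad\eta_{k+1}=2(\bar y_k-y_{k+1}).
\]
Take $f(y)=(y+1)^2/2$ and $\Omega=(-\infty,0]$, so that $y_*=-1$. From $(y_0,\eta_0)=(0,3)$ and any stored history,
\[
y_k=0,\qquad\eta_k=2+2^k\qquad(k\ge0).
\]
The state diverges and the output never approaches $y_*$. This disproves \cite[Thm.~4]{LZSN} as printed. As $r=1$, the example also applies to the iteration of \cite{LLN} with this lifted multiplier.

\subsection{Failure of the Explicit Update Under Delay}
For $r\ge2$, the explicit update \cite[(24)]{LZSN} differs from \eqref{eq:src}. It holds the pending outputs fixed, whereas $\mathcal D$ forces them to be equal. It can fail even for $\ell=0$, through the overflow oscillations known from digital filters \cite{M}. Let $t=3/4$ and
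\begin{align*}
y_{k+4}={}&4ty_{k+3}-6t^2y_{k+2}+4t^3y_{k+1}\\
&-t^4y_k-(1-t)^4e_k.
\end{align*}
Here $r=4$ and $g<0$, and constant outputs are equilibria for $u=0$.

For $e=0$ the characteristic polynomial is $(z-t)^4$. So some $V\succ0$ makes $V^+-\rho^2V$ negative definite on $\{e=0\}$, with $\rho=4/5$. For a large scalar $Q$, the form $V^+-\rho^2V-2Qe^2$ is negative definite in $(x,e)$. It remains so after adding $2Q\delta^2y^2$ with $\delta>0$ small. Thus Assumption~\ref{as} holds with $\ell=0$, $m=1-\delta$, and $L=1+\delta$.

Take $f(y)=y^2/2$ and $\Omega=[-1,1]$. The explicit update simply projects $y_{k+4}$. From $(y_0,\dots,y_3)=(-1,-1,1,1)$, the next two values before projection are $-447/256$ and $-1119/256$. Hence $y_4=y_5=-1$, and the state has changed sign. By symmetry, the orbit has period four.

\section{Conclusion}\label{sec:con}
Projection in the Lyapunov norm preserves the rate when the unprojected step is a contraction, and a scalar test function then identifies the limit. A lifted IQC certificate does not imply this contraction. It still yields a projected algorithm with the same rate and delay, once the projection is placed between the linear system and the oracle. We do not know whether the gradient queries can always be kept feasible when the multiplier is nonsymmetric.

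\end{document}
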